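# Ergodicity and level crossing of the Weave kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weave-Metropolis and Haar-Weave-Metropolis kernels of Kamatani and Song are built from a transform that follows a level set of the potential. Neither has a move designed to leave that set. We ask whether these chains cross level sets at all, and how fast. With one bounce per iteration and any step size $h\notin(\pi/2)\mathbb Z$, we show that ergodicity fails exactly when the potential is constant on parallel hyperplanes, concentric spheres or coaxial cylinders. In particular, the Haar-Weave-Metropolis kernel is ergodic if and only if the target is not spherically symmetric about the centre of the kernel. For any fixed number of bounces and a non-degenerate smooth potential, we then prove that as $h\to0$ the chain converges to a diffusion on the graph of contours, driven by the discretisation error alone. Equilibrium is reached in order $h^{-4}$ iterations if the number of bounces is odd, and in order $h^{-6}$ iterations if it is even.

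***Keywords—*** Markov chain, Weave transform, irreducibility, isoparametric hypersurface, Dirichlet form

## 1 Introduction

A Markov kernel can be used to compute posterior expectations when it preserves the target distribution and is ergodic. For a Metropolis kernel with a positive proposal density, ergodicity is automatic. For a proposal obtained from a deterministic transform it needs proof, because the transform may have conserved quantities. For Hamiltonian Monte Carlo, see Durmus et al. (2020).

Kamatani and Song (2021) introduced the Weave transform, which places a bounce between two rotations of angle $h$, and built two Metropolis kernels from it. They proved that both are reversible, and that as $h\to0$ the path of the transform stays on a level set of the potential $U$. They attribute the wider exploration of the state space to a Haar motion. But the Haar motion only rescales the auxiliary velocity, so every change of state comes from the Weave transform. This raises a question: *can a chain made only of such moves travel between level sets, and at what speed?*

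Our first answer is a classification (Theorem 1). With one bounce per iteration, as in all the experiments of Kamatani and Song, each proposal is the image of the current state under a Euclidean half-turn. We deduce that, apart from trivial step sizes, the kernel is ergodic unless $U$ is a function of one linear form or of the distance to an affine subspace. For the Haar version, the exceptions are precisely the elliptical targets whose centre and shape have been learnt exactly.

Our second answer is a limit theorem (Theorem 2). One iteration moves the state by order $h$, which suggests convergence in order $h^{-2}$ iterations. The true order is $h^{-4}$ for an odd number of bounces and $h^{-6}$ for an even number. We identify the limiting diffusion in both cases. In the odd case it does not depend on the number of bounces.

The closest earlier work concerns the Hug kernel, which uses straight lines in place of rotations. Ludkin and Sherlock (2023) observed that Hug is reducible for isotropic targets, and they pair it with a second kernel that changes level. Our argument also gives the converse of their observation for one bounce. Cancellation between the errors of consecutive Hug steps appears in their error bound and in Andrieu and Sanz-Serna (2025). Those results bound the error along one trajectory, whereas we determine the long-run effect of that error on the chain. Kamatani (2017) proved ergodic properties of the Haar mixture kernel without bounces, which has a positive proposal density.

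Diffusions on a graph of contours go back to Freidlin and Wentzell (2012, Chapter 8). Barret and von Renesse (2014) derived them through the convergence of Dirichlet forms of Mosco (1994), a method that Zanella et al. (2017) applied to Metropolis chains. We use this method too, with correctors of the kind familiar from homogenisation (Bensoussan et al., 1978).

Section 2 recalls the two kernels. Section 3 proves the classification, and Section 4 the limit theorem. Section 5 gives examples.

### 1.1 Notation

Throughout, $d\ge2$. For $z=(x,v)\in\mathbb R^d\times\mathbb R^d$, put $p_X(z)=x$ and $\kappa(z)=(x,-v)$. We abbreviate $c=\cos h$ and $s=\sin h$. The Jacobian matrix of a vector field $Y$ is $\partial Y$, and $\partial^kU[\cdot,\dots,\cdot]$ is the $k$-th derivative of $U$. The norm $\|\cdot\|$ and the inner product $\langle\cdot,\cdot\rangle$ are those of $L^2(\Pi)$, where $\Pi$ is the target.

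## 2 Weave kernels and their Dirichlet forms

We treat the two kernels together.

- **(W)** For the Weave-Metropolis kernel, $D=\mathbb R^d$ and $\varrho(z)=e^{-|z|^2/2}$.
- **(H)** For the Haar-Weave-Metropolis kernel, $D=\mathbb R^d\setminus\{0\}$ and $\varrho(z)=|z|^{-2d}$.

Let $U\in C^1(D)$, and let $\omega(z)\propto e^{-U(x)}\varrho(z)$ be a probability density. The target $\Pi$ is its first marginal.

In case (W), $\Pi(\mathrm dx)\propto e^{-U(x)-|x|^2/2}\mathrm dx$ and $v$ is standard normal. In case (H), $\Pi(\mathrm dx)\propto e^{-U(x)}|x|^{-d}\mathrm dx$. Given $x$, the velocity is then $\mathcal N_d(0,g^{-1}I)$, where $g$ is gamma distributed with shape $d/2$ and rate $|x|^2/2$. The draw of $g$ is the Haar motion.

Put $\xi=\nabla U$ and $\Omega=\{x\in D:\xi(x)\ne0\}$. On $\Omega$ define
$$
n=\xi/|\xi|,\qquad P=I-nn^\top,\qquad R=2P-I,
$$
and put $R=-I$ outside $\Omega$.

**Definition 2.1** (Weave kernels; Kamatani and Song, 2021). Let
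$$
\Phi_{\rm circle}(x,v)=(cx+sv,\,-sx+cv),\qquad \Phi_{\rm bounce}(x,v)=(x,R(x)v),
$$
and $\phi_h=\Phi_{\rm circle}\circ\Phi_{\rm bounce}\circ\Phi_{\rm circle}$. From $x\in D$, the kernel $K_{h,L}$ draws $v$ from its conditional law under $\omega$ and proposes $y=p_X\phi_h^L(x,v)$. It accepts with probability $\min\{1,e^{U(x)-U(y)}\}$. A proposal outside $D$ is rejected.

The versions with a centre and a preconditioner reduce to these by an affine change of variables.

The transform $\phi_h$ preserves $|z|$ and Lebesgue measure, and $\phi_h^{-1}=\kappa\circ\phi_h\circ\kappa$. Each circle transform moves the position by at most $|h||z|$. The kernel is $\Pi$-reversible, with Dirichlet form
$$
\mathcal E_h(f):=\langle f,f-K_{h,L}f\rangle=\frac12\int(\delta_hf)^2\,\omega_h\,\mathrm dz, \tag{2.1}
$$
where
$$
\delta_hf(z)=f(p_X\phi_h^L(z))-f(x),\qquad \omega_h=\min\{\omega,\ \omega\circ\phi_h^L\}.
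$$
Note that $\omega_h>0$ almost everywhere, and that $\omega_h\to\omega$ locally uniformly on $D\times\mathbb R^d$ as $h\to0$.

We call a reversible kernel *ergodic* if its Dirichlet form vanishes only on constants. This is equivalent to the law of large numbers for every integrable function, from $\Pi$-almost every starting point.

## 3 Ergodicity of the Weave kernels

### 3.1 Weave transform as a half-turn

For $m\in\mathbb R^d$ define
$$
S_m(x)=cm-R(m)(x-cm).
$$
If $m\in\Omega$, this is the half-turn about the line $cm+\mathbb R\,n(m)$. It fixes that line and reverses all directions orthogonal to it. If $m\notin\Omega$, it is the identity.

**Lemma 3.1.** *We have $p_X\phi_h(x,v)=S_m(x)$, where $m=cx+sv$ is the bounce point.*

*Proof.* Let $(m,v^*)=\Phi_{\rm circle}(x,v)$. Then
$$
x=cm-sv^*,\qquad p_X\phi_h(x,v)=cm+sR(m)v^*. \tag{3.1}
$$
Eliminate $sv^*$. ∎

**Definition 3.1** (Isoparametric potential). A *model function* is either $q(x)=\alpha^\top x$ with $\alpha\neq0$, or $q(x)=|\Lambda(x-x_*)|^2$ with $x_*\in\mathbb R^d$ and $\Lambda$ an orthogonal projection of rank at least two. We call $U$ *isoparametric* if, for some model function $q$, the vectors $\nabla U$ and $\nabla q$ are linearly dependent throughout $D$.

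Such a potential is constant on the level sets of $q$. We use the following theorem of Levi-Civita and Segre (Segre, 1938; see Cecil and Ryan, 2015, Chapter 3).

> Let $F$ be smooth on an open subset of $\mathbb R^d$, with $\nabla F\ne0$. If $|\nabla F|^2$ and $\Delta F$ are functions of $F$, then locally the level sets of $F$ are pieces of parallel hyperplanes, concentric spheres or coaxial spherical cylinders.

**Proposition 3.1.** *Let $c\neq0$.*

1. *If $U$ is isoparametric with model function $q$, then $x\mapsto q(x/c)$ is invariant under every $S_m$.*
2. *Suppose that $f$ is bounded, measurable and not a.e. constant, and that $f\circ S_m=f$ a.e. for almost every $m$. Then $U$ is isoparametric.*

*Proof.* 1. By continuity it suffices to take $m\in\Omega$ with $\nabla q(m)\ne0$. If $q$ is linear, then $R(m)\alpha=-\alpha$ and the claim follows. Otherwise $n(m)$ is parallel to $\Lambda(m-x_*)$. Thus $R(m)$ reverses this vector and commutes with $\Lambda$, and
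$$
\Lambda(S_m(x)-cx_*)=-R(m)\Lambda(x-cx_*).
$$
Taking norms gives the claim.

2. We may assume $\Omega\neq\emptyset$. Let $F$ be the convolution of $f$ with the standard normal density. It is real analytic, and it is non-constant because this convolution is injective on bounded functions. The convolution commutes with isometries. Hence $F\circ S_m=F$ for almost every $m\in\Omega$, and by continuity for every $m\in\Omega$. The functions $|\nabla F|^2$ and $\Delta F$ have the same invariance.

If a differentiable function $G$ satisfies $G\circ S_m=G$, then differentiation at the fixed point $cm$ gives $\nabla G(cm)=-R(m)\nabla G(cm)$. In other words,
$$
\nabla G(cm)\in\mathbb R\,n(m). \tag{3.2}
$$
So the gradients of $F$, $|\nabla F|^2$ and $\Delta F$ are parallel on the open set $c\Omega$. By analyticity, $\{\nabla F\ne0\}$ is dense. On a small open subset of $c\Omega$, therefore, $\nabla F\neq0$ and both $|\nabla F|^2$ and $\Delta F$ are functions of $F$.

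The quoted theorem gives a model function $q$ with $\nabla F\wedge\nabla q=0$ on a non-empty open set. By analyticity this holds on $\mathbb R^d$. Now (3.2) gives $\xi(m)\wedge\nabla q(cm)=0$ on a dense subset of $\Omega$, and hence on $D$. Since $m\mapsto q(cm)$ is a multiple of a model function, $U$ is isoparametric. ∎

### 3.2 Classification

**Theorem 1.** *Consider either (W) or (H), with $U\in C^1(D)$.*

1. *If $\sin2h=0$ or $U$ is isoparametric, then no $K_{h,L}$ is ergodic, and neither is any mixture of these kernels over $L$.*
2. *In all other cases $K_{h,1}$ is ergodic. So is every mixture $\sum_L\lambda_LK_{h,L}$ with $\gcd\{L:\lambda_L>0\}=1$.*
3. *In those cases, if also $U\in C^2(D)$, then $K_{h,1}$ is $\Pi$-irreducible and aperiodic. In particular, $K_{h,1}^N(x,\cdot)\to\Pi$ in total variation for $\Pi$-almost every $x$.*

*Proof.* 1. By (3.1), $|x|$ is conserved if $s=0$ or $c=0$. In the remaining case apply Proposition 3.1(1).

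2. Suppose that the Dirichlet form of the mixture vanishes at $f$. By truncation we may take $f$ bounded. By (2.1), $f\circ p_X$ is a.e. invariant under $\phi_h^L$ whenever $\lambda_L>0$. The integers $L$ with this invariance form a group, which therefore contains $1$. The linear map $(x,v)\mapsto(x,m)$ is invertible, so Lemma 3.1 gives $f\circ S_m=f$ a.e. for almost every $m$. By Proposition 3.1(2), $f$ is constant.

3. We use an accessibility argument of the type found in Sussmann (1973) and Meyn and Tweedie (2009, Chapter 7). The main point is to verify the rank condition.

(a) *Rank.* Let $\Gamma$ be the group generated by $\{S_m:m\in\Omega\}$. The distance to a $\Gamma$-orbit, truncated at $1$, is invariant and hence constant. So every orbit is dense.

Let $\mathfrak g$ be the linear span of the vector fields
$$
x\mapsto\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\gamma\circ S_m\circ S_{m+ta}\circ\gamma^{-1}(x),\qquad \gamma\in\Gamma,\ m\in\Omega,\ a\in\mathbb R^d. \tag{3.3}
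$$
These fields are affine with skew-symmetric linear part, so $\mathfrak g$ is finite-dimensional. It is invariant under conjugation by $\Gamma$. Differentiating this invariance along the curves in (3.3) shows that $\mathfrak g$ is closed under Lie brackets.

The dimension of $\mathfrak g(x)=\{Y(x):Y\in\mathfrak g\}$ is lower semicontinuous and constant on orbits. As all orbits are dense, it is constant. For $\gamma=\mathrm{id}$, the field (3.3) equals $-2cP(m)a$ at $x=cm$. Thus $\mathfrak g(cm)\supset n(m)^\perp$, and the dimension is $d-1$ or $d$.

Suppose that it is $d-1$, and let $\tilde n$ be a smooth unit field on $\mathbb R^d$ orthogonal to $\mathfrak g(x)$. Then $\tilde n^\top\partial\tilde n=0$. Differentiating $\tilde n^\top Y=0$ in the direction $\tilde n$, and using that $\partial Y$ is skew, gives $(\partial\tilde n)\tilde n=0$. For $Y_1,Y_2\in\mathfrak g$,
$$
0=\tilde n^\top[Y_1,Y_2]=Y_1^\top(\partial\tilde n)Y_2-Y_2^\top(\partial\tilde n)Y_1 .
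$$
Hence $\partial\tilde n$ is symmetric.

The integral curves of $\tilde n$ are complete straight lines. Differentiating $(\partial\tilde n)\tilde n=0$ shows that $(\partial\tilde n)'=-(\partial\tilde n)^2$ along them. A non-zero eigenvalue would blow up in finite positive or negative time. So $\tilde n$ is constant and $n=\pm\tilde n$ on $\Omega$. This makes $U$ isoparametric, a contradiction. Therefore $\mathfrak g(x)=\mathbb R^d$ for all $x$.

(b) *Minorisation.* Choose a basis of $\mathfrak g$ among the fields (3.3), and concatenate the corresponding words in the half-turns. This gives $\mathbf m=(m_1,\dots,m_k)\in\Omega^k$ with $S_{m_k}\circ\dots\circ S_{m_1}=\mathrm{id}$. By (a), for every $x$ the map
$$
\mathbf m'\mapsto S_{m_k'}\circ\dots\circ S_{m_1'}(x)
$$
is a submersion at $\mathbf m$.

Let $Z$ be the finite set of $x$ for which $S_{m_i}\circ\dots\circ S_{m_1}(x)=0$ for some $0\le i\le k$. Fix $x\notin Z$. The joint density of $k$ successive bounce points, multiplied by the $k$ acceptance probabilities, is positive and continuous near $(\mathbf m,x)$. The implicit function theorem gives a ball $V\ni x$ and $\epsilon>0$ such that
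$$
K_{h,1}^k(y,\cdot)\ge\epsilon\,\mathrm{Leb}(\cdot\cap V)\qquad(y\in V). \tag{3.4}
$$
Since $\mathbb R^d\setminus Z$ is connected, chains of overlapping balls lead from any $x\notin Z$ to any set of positive measure.

Now let $x\in Z\cap D$. Its orbit is dense, so the open set $\{m\in\Omega:S_m(x)\ne x\}$ is non-empty. For $y\ne x$, the set $\{m:S_m(x)=y\}$ lies in the hyperplane $|cm-x|=|cm-y|$. Thus the chain leaves $Z$ with positive probability, and it is $\Pi$-irreducible.

Finally, take $m\in\Omega$ with $x=cm\notin Z$. Since $S_m(x)=x$, the word $(m,\mathbf m)$ gives (3.4) near $x$ with $k+1$ in place of $k$. This proves aperiodicity. Convergence in total variation follows from Theorem 1 of Tierney (1994). ∎

**Corollary 3.1.** *Let $\sin2h\ne0$. The Haar-Weave-Metropolis kernel $K_{h,1}$ is ergodic if and only if $\Pi$ is not spherically symmetric about the origin.*

*Proof.* Spherical symmetry means that $U$ is isoparametric with $q(x)=|x|^2$. Suppose that $U$ is isoparametric with any other model function $q$. Then some one-parameter group of translations or rotations preserves $q$ and moves the origin. The function $U$ is constant on every orbit of this group that avoids the origin. By continuity, $U$ is bounded near the origin. This contradicts the integrability of $e^{-U(x)}|x|^{-d}$. ∎

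**Remark 3.1.** The condition on the greatest common divisor cannot be dropped. Suppose that it equals $k\ge2$. Take $h=\pi/(2k)$, $d=3$ and $U=x_1^2+2x_2^2$ in case (W). Almost surely the bounces leave $v_3$ unchanged. So $(x_3,v_3)$ rotates by $2Lh\in\pi\mathbb Z$, and $|x_3|$ is conserved.

**Remark 3.2.** One Hug step with an isotropic normal velocity has the form in Lemma 3.1 with $c=1$, where $U$ is minus the log of the Lebesgue density. The proof of Theorem 1 applies, and integrability excludes hyperplanes and cylinders. Hence, for a positive $C^1$ density, Hug with one bounce is ergodic unless the density is spherically symmetric about some point.

## 4 Limit of the Weave kernels

Fix $L$, and put
$$
p=2\ \text{ if $L$ is odd},\qquad p=3\ \text{ if $L$ is even}.
$$
A *contour* is a connected component of a level set of $U$. The following assumption is in force throughout this section.

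**Assumption 4.1.** The potential $U$ is smooth, has finitely many critical points, and has compact sublevel sets. The function $|\xi|$ is non-constant on each contour that contains no critical point. In case (H), $d>2p$.

The last condition says that $v$ has a finite conditional moment of order $2p$.

### 4.1 Short-time expansion

On $\Omega\times\mathbb R^d$, write
$$
w=P(x)v,\qquad \sigma=n(x)^\top v,\qquad b=P\,\nabla|\xi|=P(\partial\xi)n .
$$
Thus $b$ is the gradient of $|\xi|$ along the contour. Define
$$
\begin{aligned}
A_2&=-2\sigma\,b^\top v,\\
A_3&=\tfrac13\partial^3U[w,w,w]+\sigma^2\partial^3U[n,n,w]-\partial^2U[x,w]+(v^\top\nabla_x-x^\top\nabla_v)A_2 .
\end{aligned}
$$
These are polynomials in $v$; the first is even and the second is odd. Put $A=A_2$ if $L$ is odd, and $A(x,v)=L\,A_3(x,R(x)v)$ if $L$ is even.

**Lemma 4.1.** *Locally uniformly on $\Omega\times\mathbb R^d$,*
$$
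p_X\phi_h^L(z)=x+2Lh\,w+O(h^2),\qquad \delta_hU=h^pA+O(h^{p+1}).
$$
*If $b(x)\ne0$, then the polynomial $A(x,\cdot)$ has degree exactly $p$.*

*Proof.* The map $(h,z)\mapsto\phi_h(z)$ is smooth near $\{0\}\times\Omega\times\mathbb R^d$, and $\phi_0(x,v)=(x,R(x)v)$ leaves $w$ unchanged. By (3.1), one step moves $x$ by $2sP(m)v^*$. This gives the first expansion.

For the moment, evaluate $n$, $w$ and $\sigma$ at $(m,v^*)$. By (3.1), one step goes from $\bar x-sw$ to $\bar x+sw$, where
$$
\bar x=cm-s\sigma n=m-h\sigma n-\tfrac12h^2m+O(h^3).
$$
The change in $U$ is $2s\,\xi(\bar x)^\top w+\frac13s^3\partial^3U(\bar x)[w,w,w]+O(h^5)$. Since $\xi(m)^\top w=0$, expansion about $m$ turns this into
$$
-2h^2\sigma\,\partial^2U[n,w]+h^3\Big\{\tfrac13\partial^3U[w,w,w]+\sigma^2\partial^3U[n,n,w]-\partial^2U[m,w]\Big\}+O(h^4).
$$
Substituting $(m,v^*)=(x,v)+h(v,-x)+O(h^2)$ gives
$$
U(p_X\phi_h(z))-U(x)=h^2A_2(z)+h^3A_3(z)+O(h^4). \tag{4.1}
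$$

Let $z'=\phi_h(z)$, so that $x=p_X\phi_h(\kappa z')$. Subtract (4.1) at $\kappa z'$ from (4.1) at $z'$. The even term cancels, and
$$
U(p_X\phi_h^2(z))-U(x)=2h^3A_3(x,R(x)v)+O(h^4).
$$
Since $\phi_h^2(z)=z+O(h)$, grouping the steps in pairs gives the second expansion.

If $b(x)\ne0$, then $A_2$ clearly has degree two. Using $b^\top n=0$ and $(\partial n)n=b/|\xi|$, the cubic part of $A_3$ at $v=n$ is
$$
-2n^\top(\partial b)n=2b^\top(\partial n)n=2|b|^2/|\xi|\ne0 .
$$
This proves the last claim. ∎

### 4.2 Diffusion on the graph of contours

Remove from $D$ the level sets of the critical values, which form a null set. By Ehresmann's theorem, what remains has finitely many components $D_e$, which we call *edges*. Each is diffeomorphic to $I_e\times\mathcal M_e$ with first coordinate $U$, where $I_e$ is an open interval and $\mathcal M_e$ is a compact connected manifold.

The contours at critical values are the *vertices*. Each finite end of an edge accumulates on a compact connected set, which lies in a single vertex. We say that the edge is *incident* to that vertex. The edges are dense in $D$, so there are finitely many vertices. Each vertex has a connected open neighbourhood covered by itself and its incident edges. A vertex consisting of one point has just one incident edge, since a punctured ball is connected.

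Let $\pi_e(u)\,\mathrm du$ be the image of $\Pi|_{D_e}$ under $U$. Let $\mathbb E_{e,u}$ be expectation under $\omega$, given $x\in D_e$ and $U(x)=u$. Define
$$
a_e(u)=\min_\chi\ \mathbb E_{e,u}\big[(A+w^\top\nabla\chi(x))^2\big], \tag{4.2}
$$
where $\chi$ ranges over smooth functions on the contour.

The conditional covariance of $w$ given $x$ is a positive multiple of $P(x)$. Hence the Euler equation of (4.2) is an elliptic equation on a compact connected manifold, with coefficients smooth in $u$. Its mean-zero solutions form a smooth function $\chi$ on $\bigcup_eD_e$. With $\hat A=A+w^\top\nabla\chi$, the Euler equation gives
$$
\operatorname{div}_x\int\hat A\,w\,\omega\,\mathrm dv=0,\qquad \mathbb E_{e,u}[\hat AA]=\mathbb E_{e,u}[\hat A^2]=a_e(u). \tag{4.3}
$$
The function $a_e$ is smooth. It is positive, because $b\neq0$ somewhere on the contour, and there $A$ is not linear in $v$ by Lemma 4.1.

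For odd $L$, $A$ is even in $v$, so $\chi=0$. Computing the fourth moments of $v$ gives
$$
a_e(u)=4\,\mathbb E_{e,u}\big[\tau(x)|b(x)|^2\big],\qquad
\tau(x)=\begin{cases}1&\text{in case (W)},\\[2pt] \dfrac{|x|^4}{(d-2)(d-4)}&\text{in case (H)}.\end{cases} \tag{4.4}
$$

Let $\mathcal H\subset L^2(\Pi)$ be the closed subspace of functions of the form $f=F_e(U)$ on each $D_e$. Write $\bar f$ for the orthogonal projection of $f\in L^2(\Pi)$ on $\mathcal H$. It is the average of $f$ over contours.

**Definition 4.1** (Limit form). Let $\mathcal F$ be the set of $f\in\mathcal H$ with the following properties.

- Each $F_e$ is locally absolutely continuous, and
$$
\mathcal E(f):=\frac12\sum_e\int_{I_e}a_e(u)F_e'(u)^2\,\pi_e(u)\,\mathrm du<\infty .
$$
- At every vertex with more than one point, the functions $F_e$ of the incident edges have a common finite limit.

Put $\mathcal E(f)=\infty$ for $f\in L^2(\Pi)\setminus\mathcal F$.

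This is the form of a diffusion on the graph whose generator on the edge $e$ is $(2\pi_e)^{-1}(a_e\pi_eF')'$. Since $D$ is connected and $a_e>0$, the form vanishes only on constants.

Let $\mathcal C$ consist of those $f\in\mathcal F$ with $F_e'\in C_c^\infty(I_e)$ for every $e$. Such an $f$ is constant near each vertex, outside a large ball, and, in case (H), near the origin. We regard it as a bounded smooth function on $\mathbb R^d$.

**Lemma 4.2.** *The set $\mathcal C$ is dense in $\mathcal F$ for the norm $(\mathcal E(f)+\|f\|^2)^{1/2}$.*

*Proof.* By truncation we may take $f$ bounded. Replace each $F_e$ by the continuous function that agrees with it on a large compact subinterval of $I_e$ and is constant on either side.

At an end where a common limit $\ell$ is prescribed, this produces a value $\ell'$. Restore the limit by adding $(\ell-\ell')\theta$, where $\theta$ is a fixed smooth function equal to $1$ near that end and $0$ near the other. As the subintervals exhaust $I_e$, we have $\ell'\to\ell$, and the modified functions converge to $f$ in the stated norm. Finally, mollify on each edge. ∎

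**Lemma 4.3.** *For $f\in\mathcal C$ there is $C<\infty$ such that $|\delta_hf(z)|\le C\{h(1+|z|)\}^p$ for all $z$ and all $h>0$.*

*Proof.* Put $\epsilon=h(1+|z|)$. Since $f$ is bounded, it suffices to treat $\epsilon\le\epsilon_0$ for a small $\epsilon_0$. Let $Q\subset\bigcup_eD_e$ be a compact neighbourhood of $\operatorname{supp}\nabla f$. The position moves by at most $2L\epsilon$, so $\delta_hf(z)=0$ if $x\notin Q$.

For $x\in Q$, put $t=(1+|z|)^{-1}$ and $\tilde v=tv$, so that $h=t\epsilon$. In the variables $(x,\tilde v)$ the bounce is unchanged, and the circle transform is
$$
(x,\tilde v)\mapsto\big(x\cos t\epsilon+\tilde v\,t^{-1}\sin t\epsilon,\ -xt\sin t\epsilon+\tilde v\cos t\epsilon\big).
$$
Thus $\delta_hf$ extends to a smooth function of $(\epsilon,t,x,\tilde v)$ on the compact set $[0,\epsilon_0]\times[0,1]\times Q\times\{|\tilde v|\le1\}$. By Lemma 4.1, its $\epsilon$-derivatives of order less than $p$ vanish at $\epsilon=0$ when $t>0$. Taylor's theorem gives the bound. ∎

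### 4.3 Convergence of the Dirichlet forms

The next two propositions state that $h^{-2p}\mathcal E_h$ converges to $\mathcal E$ in the sense of Mosco. Limits are taken along an arbitrary sequence $h\downarrow0$.

**Proposition 4.1.** *For each $f\in\mathcal F$ there are $f_h\to f$ in $L^2(\Pi)$ with $h^{-2p}\mathcal E_h(f_h)\to\mathcal E(f)$.*

*Proof.* By Lemma 4.2 and a diagonal argument, we may take $f\in\mathcal C$. Let $\psi=F_e'(U)\chi/(2L)$ on $D_e$. This defines a smooth function of compact support. Put $f_h=f+h^{p-1}\psi$. Since $w^\top\xi=0$, Lemma 4.1 gives
$$
h^{-p}\delta_hf_h\longrightarrow F_e'(U)\hat A\quad\text{pointwise on }D_e\times\mathbb R^d .
$$
Lemma 4.3 and the Lipschitz continuity of $\psi$ give $|h^{-p}\delta_hf_h|\le C(1+|z|)^p$.

Choose $r$ so that every $f_h$ is constant on $\{|x|\ge r\}$. The involution $\kappa\circ\phi_h^L$ preserves Lebesgue measure and the integrand of (2.1), and it exchanges $x$ with $y=p_X\phi_h^L(z)$. Therefore
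$$
2\mathcal E_h(f_h)=\int_{|x|<r}\big(1+1_{\{|y|\ge r\}}\big)(\delta_hf_h)^2\,\omega_h\,\mathrm dz .
$$
The indicator tends to zero, and $(1+|z|)^{2p}\omega$ is integrable over $\{|x|<r\}$. Dominated convergence and (4.3) complete the proof. ∎

For the lower bound, $f_h$ may oscillate between nearby contours, so we cannot expand it. We move the transform onto a test function instead.

**Proposition 4.2.** *If $f_h\to f$ weakly in $L^2(\Pi)$, then $\mathcal E(f)\le\liminf h^{-2p}\mathcal E_h(f_h)$.*

*Proof.* We may assume that $h^{-2p}\mathcal E_h(f_h)\to\ell<\infty$. By (2.1), along a subsequence $h^{-p}\delta_hf_h$ converges weakly in $L^2_{\rm loc}(\Omega\times\mathbb R^d)$ to a function $\Theta$ with
$$
\int\Theta^2\omega\,\mathrm dz\le2\ell. \tag{4.5}
$$

For $j\in C_c^\infty(\Omega\times\mathbb R^d)$, put $\mathcal D_hj(x)=\int(j\circ\phi_h^{-L}-j)(x,v)\,\mathrm dv$. Preservation of volume gives
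$$
\int j\,\delta_hg\,\mathrm dz=\int g\,\mathcal D_hj\,\mathrm dx \tag{4.6}
$$
for $g\in L^1_{\rm loc}(D)$ and small $h$. The function $\mathcal D_hj$ is smooth in $(h,x)$, and is supported within distance $O(h)$ of $p_X(\operatorname{supp}j)$. It vanishes at $h=0$, because $R(x)$ is orthogonal. Hence, uniformly in $x$,
$$
\mathcal D_hj=h\,\mathcal D^{(1)}j+h^2\mathcal D^{(2)}j+h^3\mathcal D^{(3)}j+O(h^4),
$$
with smooth coefficients supported in $p_X(\operatorname{supp}j)$. Taking $g$ smooth in (4.6) and using Lemma 4.1, we find
$$
\mathcal D^{(1)}j=-2L\operatorname{div}\int j\,w\,\mathrm dv .
$$
Fix $\beta\in C_c^\infty(\mathbb R^d)$ with $\int vv^\top\beta\,\mathrm dv=I$. If $Y$ is a vector field tangent to the contours, then $j_Y=(Y^\top v)\beta(v)$ satisfies $\int j_Yw\,\mathrm dv=Y$.

(a) *The limit is constant on contours.* Call an open set $V\subset\Omega$ a *tube* if it is diffeomorphic to $I\times\mathcal M$ with first coordinate $U$, where $\mathcal M$ is an open cube or a compact connected manifold. Edges are tubes, and each point of $\Omega$ lies in a small tube.

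Call $\psi\in C_c^\infty(V)$ *centred* if $\int G(U)\psi\,\mathrm dx=0$ for all smooth $G$. In tube coordinates, write $\mathrm dx=\rho\,\mathrm du\,\mathrm dy$. A centred $\psi$ has $\int\psi\rho\,\mathrm dy=0$ for each $u$. Therefore $\psi\rho=\operatorname{div}_y(\rho Y)$, that is, $\psi=\operatorname{div}Y$, for a smooth tangent field $Y$ of compact support in $V$. On a cube this follows by successive integration, and on a compact manifold by solving Poisson's equation. Thus every centred $\psi$ equals $\mathcal D^{(1)}j$ for some $j\in C_c^\infty(V\times\mathbb R^d)$.

Since $p>1$, (4.6) gives
$$
\int f\,\mathcal D^{(1)}j\,\mathrm dx=\lim h^{-1}\int j\,\delta_hf_h\,\mathrm dz=0 .
$$
So $f$ annihilates all centred functions. Hence $f=F(U)$ on $V$ for some $F\in L^2_{\rm loc}(I)$. In particular, $f\in\mathcal H$.

(b) *An identity for $\Theta$.* Let $j\in C_c^\infty(V\times\mathbb R^d)$ satisfy $\mathcal D^{(1)}j=0$. Let $J\in C_c^\infty(I)$ be the density of the image of the signed measure $jA\,\mathrm dz$ under $U$. We claim that
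$$
\int j\,\Theta\,\mathrm dz=-\int_IFJ'\,\mathrm du. \tag{4.7}
$$

If $p=2$, put $j^h=j$. If $p=3$, then (4.6) and Lemma 4.1 give $\int G(U)\mathcal D_hj\,\mathrm dx=O(h^3)$ for smooth $G$, so $\mathcal D^{(2)}j$ is centred. By (a), choose $j_1$ with $\mathcal D^{(1)}j_1=-\mathcal D^{(2)}j$, and put $j^h=j+hj_1$.

In either case $h^{-p}\mathcal D_hj^h$ converges uniformly to some $\psi\in C_c^\infty(V)$. Apply (4.6) to $j^h$, first with $g=f_h$ and then with $g=G(U)$. Dividing by $h^p$ and taking limits gives
$$
\int j\,\Theta\,\mathrm dz=\int F(U)\psi\,\mathrm dx,\qquad \int G'J\,\mathrm du=\int G(U)\psi\,\mathrm dx .
$$
The second identity says that the image of $\psi\,\mathrm dx$ under $U$ is $-J'\,\mathrm du$. The first then becomes (4.7).

(c) *Regularity.* Let $x_0\in V$ with $b(x_0)\ne0$. Since $A(x_0,\cdot)$ is not linear, there is $\beta_0\in C_c^\infty(\mathbb R^d)$ with
$$
\int v\,\beta_0\,\mathrm dv=0,\qquad \int A(x_0,v)\beta_0\,\mathrm dv>0 .
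$$
Let $\zeta\in C_c^\infty(V)$ be non-negative, positive at $x_0$, and supported where this inequality persists. For smooth $\eta$, the function $j=\eta(U)\zeta(x)\beta_0(v)$ has $\mathcal D^{(1)}j=0$. Its density is $J=\eta J_0$, where $J_0$ is a fixed smooth function that is positive near $U(x_0)$.

By (4.5) and (4.7), $|\int FJ'\,\mathrm du|\le C(\int J^2\,\mathrm du)^{1/2}$ for every test function $J$ supported near $U(x_0)$. Hence $F$ is of Sobolev class $H^1$ near $U(x_0)$. Every contour in an edge contains such a point $x_0$, so $F_e\in H^1_{\rm loc}(I_e)$.

(d) *Energy.* Let $\eta\in C_c^\infty(I_e)$, and put $j=\eta(U)\hat A\,\omega$ on $D_e\times\mathbb R^d$. By (4.3), $\int jw\,\mathrm dv$ is divergence-free. To obtain compact support, take $\theta\in C_c^\infty(\mathbb R^d)$ equal to $1$ near $0$, and put
$$
j_k=j\,\theta(v/k)+j_{Y_k},\qquad Y_k=\int j\,\{1-\theta(v/k)\}\,w\,\mathrm dv .
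$$
Then $\int j_kw\,\mathrm dv=\int jw\,\mathrm dv$, so $\mathcal D^{(1)}j_k=0$. Also $Y_k\to0$ uniformly, and $j_k/\omega\to j/\omega$ in $L^2(\omega\,\mathrm dz)$.

By (4.7) and (c), $\int j_k\Theta\,\mathrm dz=\int j_kAF_e'(U)\,\mathrm dz$. Let $k\to\infty$, and use (4.3) and the Cauchy–Schwarz inequality:
$$
\int\eta F_e'\,a_e\pi_e\,\mathrm du=\int j\,\Theta\,\mathrm dz\le\Big(\int\eta^2a_e\pi_e\,\mathrm du\Big)^{1/2}\Big(\int_{D_e\times\mathbb R^d}\Theta^2\omega\,\mathrm dz\Big)^{1/2}.
$$
Taking the supremum over $\eta$, summing over $e$ and using (4.5), we obtain $\frac12\sum_e\int a_e(F_e')^2\pi_e\,\mathrm du\le\ell$.

(e) *Matching at the vertices.* Let $O$ be a vertex with more than one point. It is infinite, so it meets $\Omega$. Let $W$ be a component of the hypersurface $O\cap\Omega$. If $|\xi|$ were constant on $W$, then $W$ would be both open and closed in $O$. We would have $W=O$, contrary to Assumption 4.1. So $b(x_0)\ne0$ for some $x_0\in W$.

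Near each point of $W$, the upper and lower sides of $W$ lie in edges $e^+$ and $e^-$. These edges are locally constant along $W$, and hence constant. By (c), applied in a small tube around $x_0$, the functions $F_{e^+}$ and $F_{e^-}$ have the same finite limit at $O$.

Consider the equivalence relation on the incident edges generated by all these pairs. Take a connected open neighbourhood of $O$ covered by $O$ and its incident edges, and delete the finitely many critical points. The remaining set is connected, since $d\ge2$. Label each of its points by the class of the edge containing it or, on $O$, by the class of $e^\pm$. This label is locally constant, so there is only one class. All incident edges therefore have the same finite limit. Thus $f\in\mathcal F$ and $\mathcal E(f)\le\ell$. ∎

### 4.4 Limit theorem

By a diagonal argument, Propositions 4.1 and 4.2 imply that $\mathcal E$ is lower semicontinuous on $L^2(\Pi)$. It is therefore a closed form, densely defined in $\mathcal H$. Let $\mathcal L\ge0$ be the associated self-adjoint operator on $\mathcal H$, and let $T_t=e^{-t\mathcal L}$.

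**Theorem 2.** *Suppose that Assumption 4.1 holds. Let $p=2$ for odd $L$ and $p=3$ for even $L$. Let $N_h$ be positive integers, and let $h\downarrow0$.*

1. *If $h^{2p}N_h\to t\in(0,\infty)$, then for every $f\in L^2(\Pi)$,*
$$
\big\|K_{h,L}^{N_h}f-T_t\bar f\,\big\|\longrightarrow0 .
$$
2. *Start the chain from a law whose density $f$ with respect to $\Pi$ lies in $L^2(\Pi)$ and satisfies $\bar f\ne1$. Its law after $N_h$ iterations converges to $\Pi$ in total variation if and only if $h^{2p}N_h\to\infty$.*

*Proof.* 1. Write $K=K_{h,L}$ and $\mathcal L_h=h^{-2p}(I-K)$. We first recall the argument of Mosco (1994) for resolvents. The function $g_h=(I+\mathcal L_h)^{-1}f$ has norm at most $\|f\|$ and minimises $h^{-2p}\mathcal E_h(g)+\|g-f\|^2$. By Propositions 4.1 and 4.2, each weak limit point minimises $\mathcal E(g)+\|g-f\|^2$, and the minimum values converge. The unique minimiser is $g=(I+\mathcal L)^{-1}\bar f$. Each of the two terms satisfies its own lower bound in the limit, so $\|g_h-f\|\to\|g-f\|$. Hence $g_h\to g$ strongly.

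The same holds for powers of the resolvents. On $[0,\infty)$, the function $e^{-t\lambda}$ is a uniform limit of polynomials in $(1+\lambda)^{-1}$ without constant term. It is also the uniform limit of $e^{-h^{2p}N_h\lambda}$. Therefore $e^{-N_h(I-K)}f\to T_t\bar f$.

It remains to return to discrete time. We have $|\lambda^N-e^{-N(1-\lambda)}|\le1/N$ on $[0,1]$. The spectral measure of $K$ at $f$ gives mass at most $\mathcal E_h(f)$ to $[-1,0]$. Thus
$$
\|K^Nf-e^{-N(I-K)}f\|^2\le N^{-2}\|f\|^2+4\mathcal E_h(f).
$$
By (2.1), $\mathcal E_h(f)\to0$ for bounded continuous $f$. Since $\mathcal E_h(f)\le2\|f\|^2$, this extends to all of $L^2(\Pi)$.

2. The law after $N$ iterations has density $K^Nf$, and its distance from $\Pi$ is non-increasing in $N$. By part 1, the distance after $\lfloor th^{-2p}\rfloor$ iterations tends to $\frac12\int|T_t(\bar f-1)|\,\mathrm d\Pi$. This is positive for each $t$, because $T_t$ is injective on $\mathcal H$. It tends to zero as $t\to\infty$, because $\mathcal E$ vanishes only on constants. Both implications follow. ∎

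By the Markov property, part 1 also gives convergence of the finite-dimensional distributions of the contour occupied by the chain.

**Remark 4.1.** Trajectories of bounded length $Lh$, the regime of the limit theorem of Kamatani and Song, cannot improve on $h^{-4}$. Assume $d>6$ in case (H), and let $f\in\mathcal C$. Apply Lemma 4.3 to each pair of steps and to a possible last step, recalling that $|z|$ is conserved. Integration as in Proposition 4.1 gives
$$
\mathcal E_h(f)\le C(h^4+L^2h^6),
$$
with $C$ independent of $L$. Since $\langle f,f-K_{h,L}^Nf\rangle\le N\mathcal E_h(f)$, the function $f$ does not decorrelate in $o(h^{-4})$ iterations.

**Remark 4.2.** Fix any $L$, and draw $h$ afresh at each iteration from a law that charges every interval $(0,\epsilon)$. Under Assumption 4.1 the resulting kernel is ergodic. Indeed, a function of zero energy has $\mathcal E_h(f)=0$ along a sequence $h\downarrow0$, so Proposition 4.2 gives $\mathcal E(f)=0$.

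## 5 Examples

**Example 5.1** (Normal target). In case (W), let $U(x)=\frac12(x-x_*)^\top B(x-x_*)$ with $B$ positive definite. If $B$ is a multiple of the identity, then $K_{h,L}$ is not ergodic for any $h$ or $L$. Otherwise $K_{h,1}$ is irreducible and aperiodic whenever $\sin2h\ne0$.

In the latter case Assumption 4.1 holds too. Indeed, on $\{U=u\}$ we have $|\xi|^2=2u\lambda_i$ at the ends of the principal axis with eigenvalue $\lambda_i$. The graph is a half-line, and for every odd $L$, (4.4) gives
$$
a(u)=4\,\mathbb E\big[\,|Bn|^2-(n^\top Bn)^2\ \big|\ U=u\big]\le(\lambda_{\max}-\lambda_{\min})^2 .
$$
Thus the limiting diffusion of $U$ comes to a halt as the target approaches isotropy.

**Example 5.2** (Student target). In case (H), let $\Pi(\mathrm dx)\propto(1+x^\top Bx)^{-(\nu+d)/2}\mathrm dx$ with $\nu>0$ and $B$ positive definite. Then
$$
U(x)=\frac{\nu+d}2\log(1+x^\top Bx)-d\log|x| .
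$$
If $B$ is a multiple of the identity, the chain conserves $|x|$ for all $h$ and $L$, even if these are randomised. Otherwise $K_{h,1}$ is irreducible and aperiodic whenever $\sin2h\ne0$.

Suppose that $B$ has distinct eigenvalues and $d>2p$. The potential tends to infinity at $0$ and at $\infty$. Its critical points are the $2d$ eigenvectors with $x^\top Bx=d/\nu$.

Every regular contour contains a point with no zero coordinate in the eigenbasis. There $x$, $Bx$ and $B^2x$ are linearly independent, so we can vary $|Bx|^2$ while keeping $|x|^2$ and $x^\top Bx$ fixed. This changes $|\xi|$ but not $U$. Hence Assumption 4.1 holds and Theorem 2 applies.

## 6 Discussion

The Weave kernels cross level sets only because the transform follows them imperfectly. By Theorem 1, this imperfection suffices for ergodicity outside an explicit family of potentials. By Theorem 2, it also sets the speed of convergence. An even number of bounces cancels the leading error, and for small $h$ this makes the chain slower by a factor of order $h^{-2}$. Since the exceptional family contains the perfectly preconditioned elliptical targets, it is prudent to mix the Weave kernels with a kernel that has a positive proposal density, such as their bounce-free counterparts.

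We have not classified ergodicity for a single fixed $L\ge2$ and a fixed $h$, where Remark 3.1 shows that further exceptions occur. Theorem 2 is a limit in fixed dimension, and it gives no quantitative prediction at the step sizes used in the experiments of Kamatani and Song. It also omits the Haar kernel in dimensions $d\le2p$, where the expectation in (4.2) is infinite.
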